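# The Price of Monotonicity in Ordinal Classification with Arbitrary Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kotłowski and Słowiński characterized the V-shaped loss functions for which stochastic dominance makes the Bayes classification function monotone. We prove a quantitative form of their theorem that covers every loss matrix. An explicit index $\lambda\geqslant1$, equal to one exactly under their conditions, controls how much accuracy monotonicity costs. Whatever the number of classes, some monotone classifier has conditional risk at most $\lambda^2+4(\lambda-1)^{3/2}$ times the Bayes value at every object, and the exponent 2 is optimal as $\lambda\to1$. For each V-shaped loss we determine the best possible factor up to an additive 1, and for losses convex in the prediction we determine it exactly. Over V-shaped losses of the form $c(y-k)$, the optimal universal factor is 2.

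## 1 Introduction

Monotonicity enters a learning problem in two ways: as knowledge about the data, and as a requirement on the classifier. In *ordinal classification with monotonicity constraints*, an object $x\in X\subseteq\mathbb R^m$ receives a label from $Y=\{1,\ldots,K\}$. The knowledge is that improving the attributes makes high labels more probable. The requirement is that improving the attributes never lowers the prediction.

For example, consider credit rating. A bank may have to guarantee that a firm with better financial indicators never receives a worse rating. The costs of wrong ratings are dictated by the business, and the bank cannot choose them to fit this guarantee. It therefore needs to know how much the guarantee can cost.

Kotłowski and Słowiński [1, Theorem 1] determined when it costs nothing. For a V-shaped loss matrix $L=(l_{yk})$, the Bayes classification function is monotone for all monotonically constrained distributions if and only if

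$$l_{ya}+l_{zb}\leqslant l_{yb}+l_{za}\qquad\text{for all } y\leqslant z,\ a<b. \tag{1}$$

They state (1) in an equivalent form for adjacent labels, prove sufficiency and sketch necessity. Their model was developed further in [2,3]. Condition (1) is the Monge property [4], and its sufficiency also belongs to monotone comparative statics [5,6,7]. All these results concern exact optimality. Approximate versions of other decision-theoretic characterizations are studied in [8], and defects of the Monge property in optimal transport in [9]. We know of no earlier bounds of the kind proved here.

One could apply the theorem of [1] to a Monge matrix $M$ with $M\leqslant L\leqslant CM$ entrywise, losing a factor $C$. However, (1) implies $M_{1K}\geqslant\sum_kM_{k,k+1}$, so even the 0-1 loss would need $C\geqslant K-1$. Our bounds do not depend on $K$.

The paper has two parts. In the first, we measure the violation of (1) by the index

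$$\lambda=\lambda(L)=\max_{a<b}\ \min_{s>0}\ \max_{y\leqslant z}\ \frac{s\,l_{ya}+l_{zb}}{s\,l_{yb}+l_{za}}. \tag{2}$$

We show that the price of monotonicity, in the worst case over sets of admissible predictions, lies between $\lambda$ and $\lambda^2+4(\lambda-1)^{3/2}$. For V-shaped losses it is also at most $\lambda+1$. The theorem of [1] is the case $\lambda=1$, which we prove in full without the V-shape assumption. In the second part, all labels are admissible. We give a formula for the price of a given loss and find sharp constants for commonly used losses.

## 2 Problem Statement

Let $K\geqslant2$. A *loss* is a matrix with $l_{kk}=0$ and $l_{yk}>0$ for $y\neq k$, where $y$ is the true label and $k$ is the prediction. It is *V-shaped* if each row $y$ is non-increasing for $k\leqslant y$ and non-decreasing for $k\geqslant y$. For a distribution $p$ on $Y$, the conditional risk of $k$ is $r_p(k)=\sum_yp(y)l_{yk}$.

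We allow predictions to be restricted to a nonempty set $S\subseteq Y$, as happens when a coarser rating scale is used, and write $r_p^*=\min_{k\in S}r_p(k)$. The point mass at $k$ is denoted by $\delta_k$.

**Stochastic dominance.** We write $p\preceq q$ if $\sum_{y\geqslant k}p(y)\leqslant\sum_{y\geqslant k}q(y)$ for all $k$. Equivalently, by the quantile coupling, $p$ and $q$ are the marginals of a distribution on pairs $y\leqslant z$.

Objects are ordered coordinatewise, and $P_x$ denotes the conditional distribution of the label. A distribution $P(x,y)$ is *monotonically constrained* if $x\preceq x'$ implies $P_x\preceq P_{x'}$. A classifier $f$ is *monotone* if $x\preceq x'$ implies $f(x)\leqslant f(x')$.

Any finite family of distributions on $Y$ becomes a monotonically constrained problem when the tail probabilities are taken as attributes. In lower bounds we therefore identify objects with their distributions.

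**The price of monotonicity.** Let $\rho(L,S)$ be the infimum of those $\rho\geqslant1$ for which every monotonically constrained distribution, in any dimension, admits a monotone $f\colon X\to S$ with

$$r_{P_x}(f(x))\leqslant\rho\,r^*_{P_x}\qquad\text{for every }x\in X. \tag{3}$$

Define $\bar\rho(L,S)$ in the same way, with both sides of (3) averaged over $x$. This quantity compares overall risks, and $\bar\rho(L,S)\leqslant\rho(L,S)$. We put

$$\rho(L)=\rho(L,Y),\qquad\rho^*(L)=\max_S\rho(L,S),$$

and similarly $\bar\rho(L)$ and $\bar\rho^*(L)$. An upper bound on $\rho^*(L)$ thus bounds all four quantities.

Given $\rho$, we call a label $k$ *bad* for $p$ if $r_p(k)>\rho r_p^*$. The first lemma reduces upper bounds to chains of objects by the usual greedy argument.

**Lemma 1.** *Let $S=\{k_1<\cdots<k_n\}$ and $\rho\geqslant 1$. If there is no chain $p_1\preceq\cdots\preceq p_n$ with $k_i$ bad for $p_i$ for every $i$, then $\rho(L,S)\leqslant\rho$.*

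*Proof.* Let $U_1$ be the set of all distributions on $Y$. Let $U_{i+1}$ consist of all $q$ that dominate some $p\in U_i$ for which $k_i$ is bad. These sets are upward closed and nested. By induction they are countable unions of compact sets, and hence Borel. The assumption says that $U_{n+1}$ is empty.

Assign the label $k_i$ to $U_i\setminus U_{i+1}$. This rule is monotone and never assigns a bad label. Applying it to $P_x$ gives (3). □

For $a<b$ and functions $F,G\colon Y\to[0,\infty)$ with $F(b),G(a)>0$, define

$$\Gamma_{ab}(F,G)=\min_{s>0}\ \max_{y\leqslant z}\ \frac{sF(y)+G(z)}{s\,l_{yb}+l_{za}}.$$

The denominators are positive. The pairs $(a,a)$ and $(b,b)$ make the maximum tend to infinity as $s\to0$ and $s\to\infty$, so the minimum is attained. The next lemma is a standard separation argument, related to the aggregation of single crossing functions [10].

**Lemma 2.** *Let $\Gamma=\Gamma_{ab}(F,G)$ be attained at $s$. Then for all $p\preceq q$,*

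$$s\,\mathbb E_pF+\mathbb E_qG\leqslant\Gamma\,\big(s\,r_p(b)+r_q(a)\big). \tag{4}$$

*Conversely, if $0\leqslant\gamma<\Gamma$, there are $p\preceq q$ of full support with $\mathbb E_pF>\gamma r_p(b)$ and $\mathbb E_qG>\gamma r_q(a)$.*

*Proof.* Averaging over a coupling gives (4).

For the converse, consider the points $(F(y)-\gamma l_{yb},\,G(z)-\gamma l_{za})$ with $y\leqslant z$. Suppose their convex hull misses the open positive quadrant. Then some nonzero $(\alpha,\beta)\geqslant0$ has a non-positive inner product with all of them. The pair $(b,b)$ forces $\beta>0$, and the pair $(a,a)$ forces $\alpha>0$. Taking $s=\alpha/\beta$ gives $\Gamma\leqslant\gamma$, a contradiction.

Hence some mixture of pairs has both coordinates positive. Its marginals, each mixed with the same small amount of the uniform distribution, are the required $p$ and $q$. □

We will use the converse through the following *two-object bound*. Suppose that $p\preceq q$ have full support, and that every monotone classifier gives one of them a conditional risk above $\gamma$ times its optimum. Then $\rho(L,S)\geqslant\gamma$. Giving the two objects probabilities proportional to $1/r_p^*$ and $1/r_q^*$ also yields $\bar\rho(L,S)\geqslant(1+\gamma)/2$.

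## 3 Near-optimality of monotone classification functions

Let $s_{ab}$ attain the minimum in (2). The pairs $(a,a)$ and $(b,b)$ give the ratios $1/s$ and $s$. Hence $\lambda\geqslant1$ and

$$\frac1\lambda\leqslant s_{ab}\leqslant\lambda,\qquad s_{ab}\,(l_{ya}-\lambda l_{yb})\leqslant\lambda l_{za}-l_{zb}\quad\text{for }y\leqslant z. \tag{5}$$

In particular, $\lambda=1$ is equivalent to (1).

**Theorem 1.** *For every loss, $\rho(L)=1$ if and only if $\lambda=1$. Moreover,*

$$\lambda\leqslant\rho^*(L)\leqslant\min\{\lambda^3,\ \lambda^2+\lambda\},\qquad\bar\rho^*(L)\geqslant\frac{1+\lambda}2.$$

*If $L$ is V-shaped, then $\rho^*(L)\leqslant\lambda+1$. If every row of $L$ is convex in $k$, then $\rho^*(L)=\lambda$.*

*Proof.* We start with the lower bounds. Let $a<b$ attain the maximum in (2), take $S=\{a,b\}$, and apply Lemma 2 with $F(y)=l_{ya}$, $G(z)=l_{zb}$ and $\gamma<\lambda$. A monotone classifier assigns $a$ to $p$ or $b$ to $q$, so the two-object bound applies.

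For the upper bounds we construct a classifier. Bounding an error along a short path in a tournament is an idea from selection with imprecise comparisons [11]. Here the selection must also be monotone. For $a<b$ let

$$g_{ab}(z)=\max_{y\leqslant z}\,(l_{ya}-\lambda l_{yb}).$$

This function is non-decreasing, and by (5),

$$l_{za}-\lambda l_{zb}\leqslant g_{ab}(z)\leqslant(\lambda l_{za}-l_{zb})/s_{ab}.$$

Say that $b$ *beats* $a$ at $p$ if $\mathbb E_pg_{ab}>0$, and that $a$ beats $b$ otherwise. In both cases the risk of the winner is at most $\lambda$ times the risk of the loser. With all labels ranging over $S$, define

$$\varphi(p)=\min\{k:\ \text{some }t\leqslant k\text{ beats every label greater than }k\text{ at }p\}. \tag{6}$$

The set is nonempty, since it contains $\max S$. If $p\preceq q$ and a lower label beats a higher one at $q$, then it also does so at $p$. Hence $\varphi$ is monotone.

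Let $k=\varphi(p)$, with witness $t$. By minimality of $k$, each label below $k$ is beaten by some label that is at least $k$. It follows that $t=k$ or $k$ beats $t$. Let $k^*$ be optimal for $p$.

- If $k^*>k$, then $t$ beats $k^*$, so $r_p(k)\leqslant\lambda^2r_p^*$.
- If $k^*<k$, then some $u\geqslant k$ beats $k^*$. Either $u=k$ or $t$ beats $u$, so $r_p(k)\leqslant\lambda^3r_p^*$.

In both cases $k$ lies between $k^*$ and a label of risk at most $\lambda r_p^*$. For convex rows this gives $r_p(k)\leqslant\lambda r_p^*$. For V-shaped rows, $a\leqslant k\leqslant b$ implies $l_{yk}\leqslant l_{ya}+l_{yb}$, which gives the factor $\lambda+1$.

For an arbitrary loss, apply (5) with one of the two rows equal to $k$. We get $l_{yk}\leqslant\lambda l_{yb}$ for $y\leqslant k<b$, and $l_{yk}\leqslant\lambda l_{ya}$ for $a<k\leqslant y$. Thus $l_{yk}\leqslant\lambda(l_{ya}+l_{yb})$ whenever $a\leqslant k\leqslant b$, which gives the factor $\lambda(\lambda+1)$.

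It remains to show that $\rho(L)=1$ implies (1). Under this assumption, whenever $p\preceq q$ have unique optimal labels in $Y$, the label of $p$ is at most that of $q$.

Column $k$ of $L$ is the only column vanishing in row $k$. So the columns are distinct and none lies between two others, which makes any three of them affinely independent. Consequently, the vectors $p\in\mathbb R^K$ at which two given labels tie form a hyperplane, and those at which three given labels tie form a subspace of codimension two.

Fix $k<K$ and put $e=\delta_{k+1}-\delta_k$. Choose a distribution $p$ of full support close to $\delta_k$, outside these hyperplanes and outside the sums of these subspaces with $\mathbb Re$. The segment $p+te$, $0\leqslant t\leqslant p(k)$, is stochastically increasing. It contains finitely many ties and no triple tie. Its unique optimal label is $k$ at the start and $k+1$ at the end. By monotonicity, it contains a distribution $p_0$ of full support whose optimal labels are exactly $k$ and $k+1$.

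Let $g(y)=l_{y,k+1}-l_{yk}$, and suppose that $g(z)>g(y)$ for some $y<z$. For small $\eta>0$, the unique optimal label is $k+1$ at $p_0-\eta(\delta_z-\delta_y)$ and $k$ at $p_0+\eta(\delta_z-\delta_y)$. This is a contradiction. So $g$ is non-increasing, and summing over $k=a,\ldots,b-1$ gives (1). □

**Corollary 1.** *For every V-shaped loss, both $\rho^*(L)-1$ and $\bar\rho^*(L)-1$ lie between $\frac12(\lambda-1)$ and $5(\lambda-1)$.*

This follows from the bound $\lambda^3$ when $\lambda\leqslant\frac32$, and from the bound $\lambda+1$ otherwise.

**The optimal exponent.** Rule (6) uses only the outcomes of the comparisons. Keeping track of their margins reduces the exponent from 3 to 2.

**Theorem 2.** *For every loss, $\rho^*(L)\leqslant\lambda^2+4(\lambda-1)^{3/2}$.*

*Proof.* Write $\lambda=1+\tau^2$ with $\tau\geqslant0$, and put $\rho=\lambda^2+4\tau^3$. If $\tau\geqslant1$, then $\lambda^2+\lambda\leqslant\rho$. If $0.3\leqslant\tau\leqslant1$, then $(1+\tau^2)^2\leqslant4\tau$ by convexity, and so $\lambda^3\leqslant\rho$. Theorem 1 covers these cases and the case $\tau=0$. We therefore assume $0<\tau\leqslant0.3$ and define

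$$\omega=\frac{\lambda^2-1}{\rho-1},\qquad\theta=\frac{1-\omega}{\lambda^2-\omega},\qquad\kappa=\theta\,\frac{\rho-\lambda}{\lambda^2-\lambda}.$$

Then $\omega,\theta\in(0,1)$, and

$$\omega\rho+1-\omega=\lambda^2,\qquad\omega\theta+1-\omega=\lambda^2\theta,\qquad\kappa^2\geqslant\rho. \tag{7}$$

To check the last relation, note that $1/\theta=\lambda^2+(\lambda+1)^2\tau/4\leqslant1+2\tau$ and $\rho\leqslant1+\tau$. Hence

$$\sqrt\rho/\theta\leqslant(1+\tau/2)(1+2\tau)\leqslant1+3\tau\leqslant1+4\tau/\lambda=\kappa/\theta.$$

Fix $S$ and rename its labels $1,\ldots,n$. By Lemma 1, it suffices to rule out a chain $p_1\preceq\cdots\preceq p_n$ with $i$ bad for $p_i$. Suppose one exists. We write $r_i$ and $r_i^*$ for $r_{p_i}$ and $r^*_{p_i}$, and say "bad for $i$" instead of "bad for $p_i$". Let $\phi(i)$ be an optimal label for $p_i$. Then $\phi(i)\neq i$, and the label $\phi(i)$ is bad for the index $\phi(i)$.

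Averaging (5) shows that for $i\leqslant j$, $a<b$ and $d\geqslant0$,

$$r_i(a)-\lambda r_i(b)>d\quad\Longrightarrow\quad\lambda r_j(a)-r_j(b)>d/\lambda. \tag{8}$$

Here we used $s_{ab}\geqslant1/\lambda$. The bound $s_{ba}\leqslant\lambda$ gives the same implication for $i\geqslant j$ and $a>b$. So each claim below has a mirror image, obtained by reversing the order of both indices and labels.

An *ascent* from $x_0$ to $x_N$ is a sequence of indices $x_0<\cdots<x_N$ such that, for each $k<N$, the label $\phi(x_k)$ is at least $x_{k+1}$ and is bad for $x_{k+1}$. A *descent* is the mirror image of an ascent.

*Claim 1. Suppose there is a descent from $v$ to $t$ and an ascent from $t$ to $u$, where $u,v>t$. Then:*

1. *$u\neq v$;*
2. *if $v<u$, then $r_v^*>\kappa r_t^*$;*
3. *if $u<v$ and $\kappa r_t^*\geqslant\rho r_u^*$, then there is a descent from $v$ to $u$.*

Put $d=(\rho-\lambda)r_t^*$, so that $\theta d/\lambda=(\lambda-1)\kappa r_t^*$. We scan the members of the two sequences in increasing order, from $t$ to $w=\min\{u,v\}$. For a member $i<w$, let $a_i$ be the value of $\phi$ at the smallest member of the descent above $i$. Let $b_i$ be its value at the largest member of the ascent not above $i$. Then $a_i\leqslant i<b_i$. We show by induction that

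$$r_i(a_i)-\lambda r_i(b_i)>\theta d,\qquad\lambda r_j(a_i)>r_j^*+d/\lambda\quad\text{for all }j\geqslant i. \tag{9}$$

By (8), both statements follow from the stronger inequality

$$r_i(a_i)-\lambda r_i(b_i)>d. \tag{10}$$

At $i=t$, inequality (10) holds because $a_t$ is bad for $t$ and $b_t=\phi(t)$.

Assume (9) at $i$, and let $j\leqslant w$ be the next member. By (8),

$$\lambda r_j(a_i)-r_j(b_i)>\theta d/\lambda.$$

If $j$ belongs to the descent, then $a_i=\phi(j)$, and therefore

$$r_j(b_i)<\lambda r_j^*-\theta d/\lambda,\qquad\text{whence}\quad r_j^*>\kappa r_t^*. \tag{11}$$

If $j$ belongs to the ascent, then $b_i$ is bad for $j$, and therefore

$$\lambda r_j(a_i)>\rho r_j^*+\theta d/\lambda. \tag{12}$$

The index $j$ cannot belong to both sequences, because (12) is impossible when $a_i=\phi(j)$. If $j<w$, we complete the induction step as follows.

- Let $j$ be in the descent. Then $b_j=b_i$, and $a_j$ is bad for $j$. By (11),
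$$r_j(a_j)-\lambda r_j(b_j)>(\rho-\lambda^2)r_j^*+\theta d\geqslant\kappa d\geqslant d,$$
so (10) holds at $j$.
- Let $j$ be in the ascent. Then $a_j=a_i$ and $b_j=\phi(j)$, so the second part of (9) persists. Average (12), with weight $\omega$, and the second part of (9), with weight $1-\omega$. By (7) this gives $\lambda r_j(a_j)>\lambda^2r_j^*+\lambda\theta d$, which is the first part of (9) at $j$.

Now take $j=w$. Since $w$ is not in both sequences, statement 1 holds. Statement 2 is (11). Under the assumptions of statement 3, inequality (12) gives

$$\lambda r_u(a_i)>\rho r_u^*+(\lambda-1)\kappa r_t^*\geqslant\lambda\rho r_u^*.$$

So $a_i$ is bad for $u$. Moreover, $a_i=\phi(v')<u$, where $v'$ is the smallest member of the descent above $u$. Following the descent from $v$ to $v'$ and appending $u$ proves statement 3.

*Claim 2. Suppose that $x,\phi(x),\ldots,\phi^N(x)=y$ are distinct, where $N\geqslant1$, and that $x$ is the smallest and $y$ the largest of them. Then there is an ascent from $x$ to $y$.*

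We prove this together with its mirror image, by induction on $N$. For $N=1$, the pair $x,y$ is an ascent. For $N\geqslant2$, let $h$ be the largest term other than $y$, and let $t$ be the smallest term from $h$ onwards. By induction there is an ascent from $x$ to $h$. If $t=h$, then $\phi(h)=y$, and we append $y$.

Otherwise $x<t<h<y$. Induction also gives a descent from $h$ to $t$ and an ascent from $t$ to $y$. Statement 2 of Claim 1 yields $r_h^*>\kappa r_t^*$, so $\kappa r_h^*\geqslant\rho r_t^*$ by (7). We apply the mirror image of statement 3 to the ascent from $x$ to $h$ and the descent from $h$ to $t$. It produces an ascent from $x$ to $t$, which we join to the ascent from $t$ to $y$. This proves Claim 2.

Finally, $\phi$ has a cycle of length at least two. Let $t$ and $u$ be its smallest and largest elements. Claim 2 and its mirror image give an ascent from $t$ to $u$ and a descent from $u$ to $t$. This contradicts statement 1 of Claim 1. □

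Theorem 2 gives $\rho^*(L)-1\leqslant(2+o(1))(\lambda-1)$ as $\lambda\to1$, uniformly in $K$. The constant 2 cannot be lowered, even for V-shaped losses with all labels admissible.

**Theorem 3.** *There are V-shaped losses $L_n$ with $\lambda(L_n)>1$, $\lambda(L_n)\to1$ and*

$$\frac{\rho(L_n)-1}{\lambda(L_n)-1}\to2.$$

*Proof.* Let $n\geqslant8$, $K=2n$, and

$$l_{yk}=|y-k|+n^2\,1_{k\leqslant n<y}+W_{yk},\qquad W_{yk}=1_{y\leqslant n<k}\,\big(n^2+k-y+1_{k-y\leqslant n}\big).$$

The matrix $W$ is non-decreasing in $k$ and non-increasing in $y$, and the loss is V-shaped. Its first two summands satisfy (1).

Let $y\leqslant z$ and $a<b$. If $z>n$ or $a\leqslant n$, then one of $W_{ya},W_{zb}$ vanishes and the other is at most $W_{yb}$, so (1) holds. If $z\leqslant n<a$, then (1) is violated by at most 1, while its right-hand side is at least $2n^2$. Taking $s=1$ in (2) gives $\lambda\leqslant1+1/(2n^2)$.

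For $i=1,\ldots,n$, let $p_i$ be proportional to $\delta_i+(2-1/n)\delta_{2n}$. These distributions form a chain. Omitting their common normalizing constant, we have for $1\leqslant j\leqslant n$

$$r_{p_i}(n+j)=n^2+4n-2i-1+j/n+1_{j\leqslant i}\leqslant n^2+4n.$$

The label $n+i$ is worse than optimal by at least $1-1/n$: compare it with $j=i+1$ if $i<n$, and with $j=1$ if $i=n$. Labels $k\leqslant n$ have risk at least $\frac32n^2\geqslant n^2+4n$, so they are no better than $n+i$.

A monotone classifier $f$ either uses a label $k\leqslant n$, or defines a non-decreasing self-map $i\mapsto f(p_i)-n$ of $\{1,\ldots,n\}$. Such a map has a fixed point. In both cases, some object has relative excess risk at least $(1-1/n)/(n^2+4n)$. The quotient in the theorem is therefore at least $2(n-1)/(n+4)$. Theorem 2 supplies the matching upper limit. □

**The role of restricted predictions.** The lower bound $\lambda$ in Theorem 1 does not hold for $\rho(L)$ itself. Consider the loss with rows $(0,1,1)$, $(\eta,0,1)$, $(1,1,0)$. For $(a,b)=(2,3)$, the pairs $(1,2)$ and $(3,3)$ in (2) give the ratios $1+1/s$ and $s$, so $\lambda>1.6$.

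Now predict 3 if $p(3)>\frac12$. Otherwise predict 2 if $p(1)<\eta(1-p(1))$, and predict 1 in the remaining case. This rule is monotone, and it is optimal whenever it predicts 3. Elsewhere its risk is at most $p(3)+\min\{p(1),\eta(1-p(1))\}$. This number is bounded by each of $(1+\eta)r_p(1)$, $r_p(2)$ and $(1+2\eta)r_p(3)$. Hence $\rho(L)\leqslant1+2\eta$.

## 4 Classification with All Labels

To estimate $\rho(L)$ from both sides, we split the risk into the costs of overestimation and underestimation:

$$A_p(k)=\sum_{y<k}p(y)l_{yk},\qquad B_p(k)=\sum_{y>k}p(y)l_{yk}.$$

For a V-shaped loss, $A_p$ is non-decreasing and $B_p$ is non-increasing. Let $F_k(y)=l_{yk}1_{y>k}$ and $G_k(z)=l_{z,k+1}1_{z\leqslant k}$, and define

$$\nu=\max_{a\leqslant k<b}\Gamma_{ab}(F_k,G_k).$$

**Theorem 4.** *For every V-shaped loss,*

$$\nu\leqslant\rho(L)\leqslant\nu+1,\qquad\frac{\nu+1}2\leqslant\bar\rho(L)\leqslant\nu+1.$$

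*If every row of $L$ is convex in $k$, then $\rho(L)=\max_{a\leqslant k<b}\Gamma_{ab}(l_{\cdot k},l_{\cdot,k+1})$, where $l_{\cdot k}$ denotes column $k$.*

*Proof.* For $\gamma<\nu$, Lemma 2 gives $k$ and $p\preceq q$ with $B_p(k)>\gamma r_p^*$ and $A_q(k+1)>\gamma r_q^*$. Every label $j\leqslant k$ has $r_p(j)\geqslant B_p(k)$, and every label $j>k$ has $r_q(j)\geqslant A_q(k+1)$. A monotone classifier has $f(p)\leqslant k$ or $f(q)>k$. The two-object bound gives both lower estimates.

For the upper estimate, suppose that a chain as in Lemma 1 exists with $\rho=\nu+1$. Choose an optimal label $\phi(k)\neq k$ for each $p_k$. Since $\phi(1)>1$ and $\phi(K)<K$, there is a $k$ with

$$a=\phi(k+1)\leqslant k<b=\phi(k).$$

Put $p=p_k$ and $q=p_{k+1}$. By (4), either $B_p(k)\leqslant\nu r_p^*$ or $A_q(k+1)\leqslant\nu r_q^*$. We also have $A_p(k)\leqslant A_p(b)\leqslant r_p^*$ and $B_q(k+1)\leqslant B_q(a)\leqslant r_q^*$. So $k$ is not bad for $p$, or $k+1$ is not bad for $q$, a contradiction.

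For the exact formula, apply the same two arguments to the columns $l_{\cdot k}$ and $l_{\cdot,k+1}$. In the upper estimate, (4) now bounds $r_p(k)$ or $r_q(k+1)$ directly. In the lower estimate we may take $\gamma\geqslant1$, so that $r_p(k)>r_p(b)$ and $r_q(k+1)>r_q(a)$. Convexity then gives $r_p(j)\geqslant r_p(k)$ for $j\leqslant k$, and $r_q(j)\geqslant r_q(k+1)$ for $j>k$. □

The exact formula covers the class-weighted absolute error $l_{yk}=w_y|y-k|$, whose price can be arbitrarily high. For weights $(1,w,1)$, take $a=k=2$ and $b=3$. The pairs $(1,2)$ and $(3,3)$ give $\nu\geqslant\min_s\max\{w/(2s),s\}=\sqrt{w/2}$.

**Losses depending on the difference of labels.** Theorem 2 of [1] characterizes monotonicity of the Bayes function for $l_{yk}=c(y-k)$ by convexity of $c$. We now determine how much can be lost without convexity.

**Theorem 5.** *Suppose that both $L$ and its transpose are V-shaped, as is the case for every V-shaped loss $c(y-k)$. Then $\rho(L)\leqslant2$. This factor is achieved by the Bayes classification function of the loss*

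$$\tilde l_{yk}=\sum_{j=\min\{y,k\}}^{\max\{y,k\}}l_{yj}.$$

*The supremum of $\bar\rho(L)$ over all $K$ and all V-shaped losses $c(|y-k|)$ equals 2.*

*Proof.* The difference $\tilde l_{y,k+1}-\tilde l_{yk}$ equals $l_{y,k+1}$ for $y\leqslant k$ and $-l_{yk}$ for $y>k$. It is non-increasing in $y$. Hence the lowest Bayes label for $\tilde l$ is monotone, by [1, Theorem 1].

Let $k$ be this label at $p$, and let $k^*$ be optimal for $L$. If $k^*>k$, then comparing $k$ with $k+1$ under $\tilde l$ gives $B_p(k)\leqslant A_p(k+1)$. Thus

$$r_p(k)\leqslant2A_p(k+1)\leqslant2A_p(k^*)\leqslant2r_p^*.$$

The case $k^*<k$ is symmetric.

For the lower bound, fix $\beta>1$ and integers $n\geqslant1$ and $M>4^n$. Put $h=M+4^n$ and $H=2\beta^n$. We use the labels $-2h,\ldots,2h$ and, for the moment, the cost $1_{|y-k|>h}$.

Let $A$ be non-decreasing and $B$ non-increasing on $\mathbb Z$, with $(A,B)=(0,H)$ for $k\leqslant-h$ and $(A,B)=(H,0)$ for $k\geqslant h$. Put mass $A(k+1)-A(k)$ on the label $k-h$ for $-h\leqslant k<h$, and mass $B(k-1)-B(k)$ on the label $k+h$ for $-h<k\leqslant h$. The mass below $k-h$ is then $A(k)$, and the mass above $k+h$ is $B(k)$. Up to the normalizing constant $2H$, this is a distribution with conditional risk $A+B$. Decreasing $A$ and increasing $B$ makes it stochastically larger.

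For $1\leqslant i\leqslant n$, let $\psi_i(t)=0$ for $t\leqslant0$ and $\psi_i(t)=H$ for $t\geqslant2^{i+n}$. In between, let $\psi_i(t)=\beta^j$, where $j\geqslant1$ is the least integer with $t<2^{i+j}$. For $1\leqslant i,j\leqslant n$ and $1\leqslant a,b\leqslant M$, we define two families of objects.

- The object $p_{ib}$ has $B(k)=\psi_i(b-k)$. Its function $A$ takes the values $0,\beta^i,H$ for $k\leqslant-h$, $-h<k\leqslant b$, $k>b$, respectively.
- The object $q_{ja}$ has $A(k)=\psi_j(k-a)$. Its function $B$ takes the values $H,\beta^j,0$ for $k<a$, $a\leqslant k<h$, $k\geqslant h$, respectively.

Their optimal risks are $\beta^i$ and $\beta^j$. Give them the weights $\beta^{-i}$ and $\beta^{-j}$, so that the total weighted Bayes risk is $2nM$.

Suppose that $b-a=2^{i+j}-1$. Then $\psi_i(b-a)=\beta^j$ and $\psi_j(b-a)=\beta^i$, which implies $p_{ib}\preceq q_{ja}$. A monotone $f$ therefore satisfies

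$$b-f(p_{ib})\geqslant2^{i+j-1}\qquad\text{or}\qquad f(q_{ja})-a\geqslant2^{i+j-1}.$$

In the first case its excess risk at $p_{ib}$ is at least $\beta^j$. In the second case its excess risk at $q_{ja}$ is at least $\beta^i$.

For each $(i,j)$ there are at least $M-4^n$ disjoint pairs of this kind. Every $e\geqslant0$ satisfies $e\geqslant(1-1/\beta)\sum_{j=1}^n\beta^j1_{e\geqslant\beta^j}$. Applying this to the excess risk of each object and summing, we obtain

$$\frac{\text{excess risk of }f}{\text{Bayes risk}}\geqslant\Big(1-\frac1\beta\Big)\frac{M-4^n}{2nM}\sum_{i,j=1}^n\beta^{-|i-j|}.$$

As $M\to\infty$ and then $n\to\infty$, the right-hand side tends to $(\beta+1)/(2\beta)$. This tends to 1 as $\beta\to1$.

Finally, add $\eta1_{y\neq k}$ to make all off-diagonal costs positive. Each instance is finite and has positive Bayes risk, so a sufficiently small $\eta$ changes the ratio arbitrarily little. □

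**The 0-1 loss.** This is the main example in [1] of a loss whose Bayes function is not monotone. Its overall price is smaller than 2.

**Theorem 6.** *For the 0-1 loss, $\bar\rho(L)\leqslant\frac32$. If $K$ is even, then $\bar\rho(L)\geqslant\frac32-\frac1K$ and $\rho(L)\geqslant2-\frac2K$.*

*Proof.* For each $\alpha\in(0,1)$, the lowest $\alpha$-quantile of $P_x$ is a monotone classifier. Draw $\alpha$ uniformly from $[\frac14,\frac34]$. A mode of probability $\pi$ is returned for $\alpha$ in a subinterval of $[0,1]$ of length $\pi$, and hence with probability at least $\min\{1,2\pi-\frac12\}$. The expected conditional error is at most

$$1-\pi\min\{1,2\pi-\tfrac12\}\leqslant\tfrac32(1-\pi),$$

where we used $(2\pi-1)^2\geqslant0$. After averaging over $x$, some fixed $\alpha$ achieves the factor $\frac32$.

For $K=2n$, let $p$ have mass $1/K$ on each of $1,\ldots,n$ and mass $\frac12$ on $n+1$. Let $q$ have mass $\frac12$ on $n$ and mass $1/K$ on each higher label. Then $p\preceq q$ and $r_p^*=r_q^*=\frac12$. A monotone classifier has $f(p)\leqslant n$ or $f(q)>n$, so its error at one of the two objects is $1-1/K$. Giving the objects equal probabilities proves both lower bounds. □

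Taking $s=1$ shows that $\nu\leqslant1$ for the 0-1 loss. Hence the additive constant 1 in Theorem 4 cannot be reduced.

## 5 Summary

We extended the characterization of Kotłowski and Słowiński to a bound that holds for every loss matrix and does not depend on the number of classes or attributes. A relative violation $\varepsilon=\lambda-1$ of their conditions costs at most a fraction $2\varepsilon+O(\varepsilon^{3/2})$ of the conditional Bayes risk as $\varepsilon\to0$, and the coefficient 2 is optimal. With all labels admissible, we determined the price up to an additive 1 for V-shaped losses, and exactly for losses with convex rows. The sharp universal factors for the overall risk are 2 for V-shaped losses $c(y-k)$ and $\frac32$ for the 0-1 loss.

Two questions remain open. We do not know whether the term $4(\lambda-1)^{3/2}$ in Theorem 2 can be removed. Also, for general V-shaped losses close to the Monge class, our matching bounds concern $\rho^*(L)-1$, and we have no formula of the same precision for $\rho(L)-1$.

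## References

1. Kotłowski, W., Słowiński, R.: Statistical approach to ordinal classification with monotonicity constraints. In: ECML/PKDD Workshop on Preference Learning (2008)
2. Kotłowski, W., Słowiński, R.: Rule learning with monotonicity constraints. In: ICML (2009)
3. Kotłowski, W., Słowiński, R.: On nonparametric ordinal classification with monotonicity constraints. IEEE Transactions on Knowledge and Data Engineering **25**(11) (2013) 2576–2589
4. Burkard, R.E., Klinz, B., Rudolf, R.: Perspectives of Monge properties in optimization. Discrete Applied Mathematics **70**(2) (1996) 95–161
5. Topkis, D.M.: Minimizing a submodular function on a lattice. Operations Research **26**(2) (1978) 305–321
6. Athey, S.: Monotone comparative statics under uncertainty. Quarterly Journal of Economics **117**(1) (2002) 187–223
7. Che, Y.K., Kim, J., Kojima, F.: Monotone comparative statics without lattices. arXiv:1911.06442
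8. Chambers, C.P., Echenique, F.: Decision theory and the "almost implies near" phenomenon. arXiv:2502.07126 (2025)
9. Luo, L., Yang, J.: From cone geometry to Monge structure: Local defects and global regret in high-dimensional optimal transport. arXiv:2606.04695 (2026)
10. Quah, J.K.H., Strulovici, B.: Aggregating the single crossing property. Econometrica **80**(5) (2012) 2333–2348
11. Ajtai, M., Feldman, V., Hassidim, A., Nelson, J.: Sorting and selection with imprecise comparisons. arXiv:1501.02911 (2015)
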